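# On the Undecidability of Convergence to the IDENTITY and NOT Operators for One-Clause Tsetlin Machines in the Large-Depth Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Tsetlin Machine (TM) learns conjunctive clauses with teams of finite automata. For one clause and one noisy input bit, Zhang, Jiao, Granmo and Goodwin tied convergence to the IDENTITY and NOT operators to explicit intervals of the granularity parameter $s$. In this article, we show that no such description extends to all numbers of bits. We study one clause without voting, trained on independent samples, and let first the training time and then the depth of the automata tend to infinity. We construct a single noisy data distribution, with rational probabilities on a fixed but large number of bits, that has three properties. As $s$ varies, the learned clause alternates infinitely often between IDENTITY on the first bit and NOT on the second. It is undecidable whether a given rational $s$ leads to IDENTITY. Even where the TM converges, the depth it needs has no computable bound. The proof shows that the standard feedback tables run a counter machine whose input is read from $s$.

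## 1 Introduction

The Tsetlin Machine (TM) [1] builds propositional patterns from the decisions of Tsetlin Automata (TAs) [2]. Each TA is a bounded counter that decides whether one literal belongs to a clause. For a single clause, the user sets two parameters: the granularity $s$ and the depth $N$ of the TAs. A convergence theory should say which $s$ produces which clause, and how large $N$ must be.

Zhang, Jiao, Granmo and Goodwin [3] began such a theory for one input bit. They proved convergence on noise-free data. For noisy data, they froze one TA at a time and studied the stationary law of the other as $N\to\infty$. This associates an interval of $s$ with each of IDENTITY and NOT. For IDENTITY, the interval is
$$\frac{P(y=1)}{P(x=1,y=1)}<s<\frac{P(y=1)}{P(x=1,y=0)}.$$

Later work covers XOR [4] and the AND and OR operators [5]. Zhang, Jiao and Granmo [6] extend the analysis to $k$ bits and show that mislabelled samples prevent exact convergence. Belaid et al. [7] prove convergence to general conjunctions for a modified learning rule. These results leave open whether the noisy large-depth limit on many bits has a criterion like the one above.

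We prove that it has none. For one fixed, specially constructed distribution, the set of granularities that lead to IDENTITY is not a finite union of intervals, and its rational members form an undecidable set. We also obtain a lower bound on the depth: no computable choice of $N$ suffices. The analysis concerns the exact joint Markov chain of all TAs, from any initial state.

The closest results outside the TM literature are undecidability theorems for constrained random walks [8], [9], for the Skorokhod problem [10], and for systems with piecewise-constant derivatives [11]. Reading a machine's input from one real parameter follows Bausch, Cubitt and Watson [12], who studied quantum phase diagrams. Our averaging lemma uses the method of Hunt and Kurtz [13] and the decomposition into faces of [14]. The difficulty specific to the TM is that its update rule is fixed, so only the data can be chosen. Moreover, the chain forgets its initial state, so its own rare fluctuations must restart the computation correctly.

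Section 2 reviews the TM. Section 3 states and proves the results, and Section 4 concludes.

## 2 Review of the Tsetlin Machine

### 2.1 Tsetlin Automata and the clause

An input $X=(x_1,\dots,x_o)\in\{0,1\}^o$ has $2o$ literals, $x_j$ and $\neg x_j$. The TA of literal $\ell$ has a state $Z_\ell\in\{-N+1,\dots,N\}$, and includes $\ell$ when $Z_\ell\ge1$. We identify the clause with the set $C$ of included literals. Its value $C(X)$ is their conjunction, and the empty clause has value 1 during training.

### 2.2 The training process

Samples $(X,y)$ are drawn independently from a distribution $P$. As in [3], there is one clause and no voting. For $s>1$, the feedback tables of [1], [3] give the following moves, with independent random choices for different TAs.

- **Type I Feedback ($y=1$).** If $C(X)=\ell(X)=1$, then $Z_\ell$ increases by one with probability $(s-1)/s$. Otherwise, it decreases by one with probability $1/s$.
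- **Type II Feedback ($y=0$).** If $C(X)=1$ and $\ell(X)=0$, then $Z_\ell$ increases by one.

Moves past either end of the state range are suppressed.

Suppose that $P$ has full support. The state with all TAs at the bottom can then be reached from every state, and it has a self-loop. Hence the law of the clause has a limit $\pi_{N,s}$ over an infinite time horizon, independent of the initial state. We say that the TM **converges to $C$ at granularity $s$** if
$$\lim_{N\to\infty}\pi_{N,s}(C)=1.$$
This is the order of limits used for noisy data in [3].

## 3 Analytical Procedure and Main Results

### 3.1 Main results

**Theorem 1.** *Let $S_0,S_1\subseteq\mathbb N$ be disjoint recursively enumerable sets. There are a number of bits $o$, a distribution $P$ on $\{0,1\}^o\times\{0,1\}$ with positive rational probabilities, rationals $s_*\in(4/3,3/2)$ and $b>0$, and an integer $n_0$ with the following property. For every $n\ge n_0$ and every*
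$$s\in J_n=[\,s_*+b4^{-n},\ s_*+2b4^{-n}\,],$$
*the TM of Section 2 converges to the IDENTITY clause $x_1$ if $n\in S_1$, and to the NOT clause $\neg x_2$ if $n\in S_0$.*

**Corollary 1.** *There is one such distribution for which all of the following hold, with $s_n=s_*+b4^{-n}$.*

1. *Along a decreasing sequence of granularities, the limiting clause alternates between $x_1$ and $\neg x_2$.*
2. *No algorithm decides, given a rational $s>1$, whether the TM converges to $x_1$.*
3. *For every computable $g:\mathbb N\to\{1,2,\dots\}$, there are infinitely many $n$ such that the TM converges at $s_n$ to a clause $C\in\{x_1,\neg x_2\}$, yet $\pi_{g(n),s_n}(C)\le1/2$.*

**Proof:** There are disjoint recursively enumerable sets $S_0,S_1$ such that no decidable set contains $S_1$ and avoids $S_0$ [15]. Apply Theorem 1 to them. Both sets are infinite, which gives the first claim. An algorithm as in the second claim, applied to $s_n$, would separate them after finitely many corrections.

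For the third claim, $\pi_{g(n),s_n}$ is obtained from a finite rational linear system. Hence $\{n:\pi_{g(n),s_n}(x_1)>1/2\}$ is decidable. If the claim failed, a finite modification of this set would separate $S_1$ from $S_0$. ∎

The rest of this section proves Theorem 1. We choose data for which pairs of TAs take turns at the boundary between Include and Exclude. The durations of these turns act as registers. When the computation halts, one of two output literals becomes the whole clause. The two outputs have asymptotically equal lifetimes, and leaving either of them restarts the computation. The computed answer therefore dominates the stationary law.

### 3.2 The training data

Let $V=\{x_1,\dots,x_o\}$. It consists of a set $Q$ of *workers*, a separate *partner* $q'$ for each worker $q$, and two *outputs* $v=x_1$ and $w=x_2$. Workers and outputs are called *principals*. We prove convergence to $\{v\}$ or $\{w\}$. Complementing the second bit of every sample then turns $w$ into $\neg x_2$.

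Let $0<\kappa\le1/100$. Write $H(ij)$ for $H(\{i,j\})$, and similarly for triples. A function $H:2^V\to\mathbb Q$ is *admissible* if it satisfies the following conditions.

- For distinct principals $j,k$, we have $-2\le H(jk)\le-2\kappa$.
- For every worker $q$ and principal $k\ne q$,
$$H(qq')=1,\qquad H(q'k)=-4-H(qk),\qquad H(qq'k)=1+T_{qk},$$
where $-1\le T_{qk}\le6$.
- $H(C)=7$ if $|C|\ge4$ and $C$ contains a principal.
- All remaining values are 0, including those on singletons and on $\emptyset$.

Let $\mu$ be the product distribution in which principals equal 1 with probability $1/2$, and partners with probability $2/3$. By Möbius inversion, there is a unique signed measure $\eta$ such that
$$\eta\{X:C(X)=1\}=H(C)\qquad\text{for all }C\subseteq V.$$
It satisfies $|\eta(X)|\le7\cdot2^o$. Put $h=\min(10^{-4},6^{-o}/14)$, so that $h|\eta|\le\mu/2$, and define
$$P(X,1)=\frac{\mathbf 1[X=(1,\dots,1)]+\mu(X)}3,\qquad P(X,0)=\frac{\mu(X)-h\eta(X)}3. \tag{1}$$
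This is a rational distribution with full support. Its marginal on the label and a set of bits involves $H$ only on subsets of those bits.

Put $f=3/2-2/s$. We consider only granularities with $\kappa h\le f\le\frac32\kappa h$, and define $s_*$ by $f=\kappa h$.

Let $d_\ell(C)$ be three times the expected move of $Z_\ell$ under clause $C$, before suppression at the ends. The feedback rules give
$$\tfrac13d_\ell(C)=P(C\wedge\ell,\ y=1)+P(C\wedge\neg\ell,\ y=0)-P(y=1)/s.$$
For $C\subseteq V$ and $j\in V$, this becomes
$$d_j(C)=F(C)+h\,[H(C\cup\{j\})-H(C)],\qquad F(C)=\mu\{C(X)=1\}-\tfrac12+f. \tag{2}$$

We use four properties of these drifts.

**(D1)** We have $d_\ell(C)\le-1/20$ if $\ell$ is negated, if $C$ contains a negated literal, or if $|C|\ge2$. In the first two cases, $d_\ell(C)\le1-2/s$. In the remaining case, $F(C)\le f-1/18$.

**(D2)** For $j\in V$, we have $d_j(\emptyset)=1/2+f$.

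**(D3)** Under a clause $\{k\}$ with $k$ a principal, $k$ has drift $f$. Its partner, if it has one, has drift $f+h$. Every other literal has drift at most $-\kappa h/2$.

**(D4)** Suppose that $(i,j)=(q,q')$ and $q'\in C\subseteq V$, or that $(i,j)=(q',q)$ and $q\in C\subseteq\{q,q'\}$. Then
$$d_i(C)-(1+h)d_j(C)=h\,[H(C\cup\{i\})-H(C)-F(C)]\ge h/20.$$
Indeed, the increment of $H$ is 1 for $C=\{j\}$. For larger $C$, it is nonnegative and $F(C)\le f-1/18$.

We also use *forced moves*. With probability at least some $p_0=p_0(o)>0$, any chosen TA moves down while all others stay. If no negated literal is included, the same holds for an upward move of any chosen TA in $V$. Both facts follow from Type I Feedback.

### 3.3 The motion of deep automata

The *free chain* uses the same moves with no ends, on the compact space $(\mathbb Z\cup\{\pm\infty\})^{2o}$. We denote its state by $Y$. Infinite coordinates do not move. A *face* specifies which coordinates are $+\infty$, which are $-\infty$, and which are finite. Every face is invariant.

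Write $\nu[g;A]=\int_Ag\,d\nu$. If $\nu$ is stationary for the free chain and $Y_\ell$ is finite on a face $\Phi$, then
$$\nu[d_\ell;\Phi]=0. \tag{3}$$
To see this, apply stationarity on $\Phi$ to $Y_\ell$ truncated to $[-m,m]$, and let $m\to\infty$.

Put $z^N(t)=Z(\lfloor3Nt\rfloor)/N$.

**Lemma 1.** *Let $N\to\infty$, with arbitrary initial states and with granularities tending to $s$. Every subsequence has a further subsequence along which $z^N$ and the occupation measure of $Z(\lfloor3Nt\rfloor)$ converge jointly in law to some $(z,\nu_t\,dt)$. Almost surely, $z$ is Lipschitz and the following hold for almost every $t$.*

*(a) The law $\nu_t$ is stationary for the free chain. Under it, $Y_\ell=+\infty$ if $z_\ell>0$, and $Y_\ell=-\infty$ if $z_\ell<0$.*

*(b) We have $\dot z_\ell\ge\nu_t[d_\ell]$ if $z_\ell<1$, and $\dot z_\ell\le\nu_t[d_\ell]$ if $z_\ell>-1$.*

*(c) If $|z_\ell|<1$, then*
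$$\tfrac{d}{dt}\max(z_\ell,0)=\nu_t[d_\ell;Y_\ell=+\infty],\qquad \tfrac{d}{dt}\min(z_\ell,0)=\nu_t[d_\ell;Y_\ell=-\infty].$$

*(d) If at most one coordinate of $z$ is positive, then $\nu_t$-almost surely at most one coordinate of $Y$ is $+\infty$.*

**Proof:** Tightness follows from bounded moves and compactness. For a function $g$ with bounded increments, $g(Z)$ minus its accumulated conditional increments is a martingale. Its fluctuations over $O(N)$ steps are $O(\sqrt N)$, so they vanish after division by $N$.

For (a), let $g$ depend only on the coordinates truncated to $[-m,m]$. For large $N$, its conditional increments are those of the free chain. Countably many such functions span a dense set of continuous functions, which gives stationarity. The statement about signs is immediate.

For (b), take $g=Z_\ell$. Suppression at the bottom can only increase a move, and suppression at the top can only decrease it.

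For (c), take $g=(Z_\ell-m)^+$. This gives
$$\tfrac{d}{dt}\max(z_\ell,0)=\nu_t[d_\ell;Y_\ell>m]+O(\nu_t\{Y_\ell=m\}).$$
Let $m\to\infty$. The second formula follows by subtraction, using (b) and (3).

For (d), take $g=(\min(Z_k,Z_\ell)-m)^+$ with $k\ne\ell$ and $m\ge1$. The increment of a minimum is at most that of the currently smaller coordinate. By (D1),
$$\tfrac{d}{dt}\min(z_k,z_\ell)^+\le-\tfrac1{20}\nu_t\{\min(Y_k,Y_\ell)>m\}+3\nu_t\{\min(Y_k,Y_\ell)=m\}.$$
The left side vanishes almost everywhere on $\{\min(z_k,z_\ell)\le0\}$. Let $m\to\infty$. ∎

We call these limits *fluid paths*. We call $\nu_t[d_\ell]$ the *velocity* of $\ell$, with the understanding that motion stops at $\pm1$. Suppose that all fluid paths from a closed set reach a target within a fixed time. Lemma 1 then shows that the rescaled chain reaches any fixed neighbourhood of the target with probability $1-o(1)$, uniformly over the corresponding initial states.

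By (D1), while two coordinates are positive, all velocities are at most $-1/20$. Thus, once at most one coordinate is positive, this remains true.

The next lemma prevents a principal from lingering at the action boundary without its partner.

**Lemma 2.** *Suppose that, on a time interval, at most one coordinate is positive, a principal $k$ has $z_k\le0$, and its partner, if any, is negative. Then, for almost every $t$ in the interval, $\nu_t\{Y_k=+\infty\}=0$. Moreover, $Y_k=-\infty$ on every face of positive mass that has no coordinate $+\infty$.*

**Proof:** On $\{Y_k=+\infty\}$, no other coordinate is $+\infty$, by Lemma 1(d). No other coordinate is finite, by (3), (D1) and (D3). Hence $d_k=f>0$ there, and Lemma 1(a),(c) show that this event is null.

Now take a face on which $Y_k$ is finite, its partner, if any, is at $-\infty$, and no coordinate is $+\infty$. Forced moves lead from any state deep into the region where the clause is $\{k\}$. In this region, the moves are independent and identically distributed, and their drift points strictly away from the action boundaries. With positive probability, the clause never changes again and $Y_k\to\infty$. Every state of the face is therefore transient, so the face has no stationary mass. ∎

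### 3.4 The round of a worker

A principal $k$ *takes over* at time $t_0$ if $z_k>0$ immediately after $t_0$, all other coordinates are at most 0 at $t_0$, and its partner, if any, is negative at $t_0$. A worker's takeover is *regular* if $z_q(t_0)=0$ and $z_{q'}(t_0)=-1$. Put
$$\omega=\frac{f}{1/6-f}\le10\kappa h.$$

**Lemma 3.** *If an output takes over, then within time $4/(\kappa h)$ its coordinate is 1 and all others are $-1$, and the path stays there.*

*If a worker $q$ takes over, an* opening *of duration at most $3/h$ follows. It ends with $z_q=z_{q'}=0$, and all other literals have negative velocity throughout. If $z_{q'}(t_0)\le-3/4$, all other partners end at $-1$. After a regular takeover, a principal $k\ne q$ that does not touch $-1$ moves during the opening by exactly*
$$H(qk)+\omega T_{qk}. \tag{4}$$

**Proof:** The statement about outputs follows from (D1) and (D3).

For a worker, the clause is $\{q\}$ until $q'$, rising at rate $f+h$, reaches 0. Meanwhile, other partners fall at rate at least $2h-f$, which proves the claim about them. From then on, and while $z_q>0$, the literal $q'$ has positive velocity below 0 and negative velocity above 0. It therefore stays at 0. The equation $\nu_t[d_{q'}]=0$ gives the clause $\{q\}$ the weight $(1/6-f)/(1/6+h)>1/2$. The velocity of $q$ is $-h$ times this weight, so $q$ returns to 0 within time $2/h$.

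In the regular case, let $t_1$ and $t_2$ be the total occupation times of $\{q\}$ and $\{q,q'\}$. The difference $z_{q'}-z_q$ gains 1, so $ht_1=1$. The net move of $q$ is 0, so $ft_1=(1/6-f)t_2$, that is, $ht_2=\omega$. Integrating $d_k-d_q$ gives (4). ∎

**Lemma 4.** *There are numbers $0<\gamma<\zeta$, depending only on $h$ and $s$ and continuous in $s$, with the following property. Suppose that $z_q=z_{q'}=0$ and all other coordinates are negative. Until another principal reaches 0, the path stays in a* pair phase*: $z_q=z_{q'}=0$, each principal $k\ne q$ has velocity*
$$h(\zeta T_{qk}-5\gamma), \tag{5}$$
*and all remaining literals have negative velocity. If exactly one principal reaches 0 first, it takes over at that time.*

**Proof:** Consider the maximal initial interval on which the other principals are at most 0, the other partners and the negated literals are negative, and $|z_q|,|z_{q'}|<1$. By Lemmas 1(d) and 2, only $q$ or $q'$ can be at $+\infty$, and not both. On faces of positive mass with no $+\infty$, the clause is contained in $\{q,q'\}$. The same holds when $Y_q=+\infty$, by (3), (D1) and (D3).

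Let $(i,j)$ be either ordering of $q,q'$, and put
$$\Psi=\min(z_i,0)-(1+h)\max(z_j,0).$$
Lemma 1(c),(d) and (3) give
$$\dot\Psi=\nu_t[d_i;\ Y_i=-\infty,\ Y_j<+\infty]+\nu_t[d_i-(1+h)d_j;\ Y_j=+\infty].$$
In the first term, the clause is $\emptyset$ or $\{j\}$, so the integrand is positive. The second integrand is positive by (D4). Since $\Psi$ starts at 0 and is never positive, it vanishes identically, and both events are null. Applying this to both orderings shows that $z_q=z_{q'}=0$, that $Y_q$ and $Y_{q'}$ are finite, and that all other coordinates are $-\infty$.

The free chain on this face is irreducible, by forced moves. Hence $\nu_t$ is its unique stationary law. This chain involves only the marginal of $P$ on $(q,q',y)$, so it depends only on $h$ and $s$.

From $\nu_t[d_{q'}-d_q]=0$, the clauses $\{q\}$ and $\{q'\}$ have the same weight $\gamma>0$. Let $\alpha$ and $\zeta$ be the weights of $\emptyset$ and $\{q,q'\}$. The equation $\nu_t[d_q]=0$ reads
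$$\zeta(\tfrac16-f)=\alpha(\tfrac12+f)+\gamma(\tfrac16+2f+h),$$
so $\zeta>\gamma$. For $k\in V\setminus\{q,q'\}$,
$$\nu_t[d_k]=\nu_t[d_k-d_q]=h\big[\gamma H(qk)+\gamma(H(q'k)-1)+\zeta(H(qq'k)-1)\big].$$
This equals (5) for a principal and is negative for a partner.

The interval can therefore end only when another principal $k$ reaches 0. It must end then, because $k$ has positive velocity. If $k$ arrives alone, it is positive at times arbitrarily soon afterwards. By Lemma 3, it stays positive from each such time until its partner, if any, arrives. Thus $k$ takes over at its arrival time.

For continuity, let $s^{(m)}\to s$. Start with $Z_q=Z_{q'}=0$ and all other TAs at the bottom. Choose $N_m\to\infty$ so fast that the frequencies of $\{q\}$ and $\{q,q'\}$ on $[0,1/4]$ are within $1/m$ of $\gamma(s^{(m)})$ and $\zeta(s^{(m)})$, with probability at least $1-1/m$. Lemma 1, applied along $(N_m,s^{(m)})$, shows that these frequencies tend to $\gamma(s)$ and $\zeta(s)$. ∎

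A *round* of $q$ is an opening followed by a pair phase. We now specialize $T_{qk}$. For a rational $0<\varepsilon\le1/4$, choose a rational $T_0\in(0,5)$ within $\varepsilon/200$ of $5\gamma(s_*)/\zeta(s_*)$. Put
$$T_{qk}=T_0+\varepsilon A_{qk},\qquad \delta=\frac{T_0-5\gamma/\zeta}{\varepsilon},$$
where the *rates* $A_{qk}\in[-4,1]$ are given below. From now on, $s\ge s_*$ is so close to $s_*$ that $|\delta|\le0.01$ and $\zeta(s)\ge\zeta(s_*)/2$.

Let $\tau$ be $h\zeta\varepsilon$ times the duration of a pair phase. During that phase, a principal $k$ moves by $(A_{qk}+\delta)\tau$, unless it is stopped at $-1$. Over a whole regular round in which it does not touch $-1$, it moves by
$$H(qk)+\omega T_0+\delta\tau+A_{qk}u,\qquad u=\tau+\varepsilon\omega. \tag{6}$$
We call $u$ the *length* of the round. The unknown term $\delta\tau$ cancels in differences between principals. This cancellation makes the following simulation exact.

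### 3.5 Running a counter machine

**The program.** A *linear machine* is a finite directed graph with real registers $R=(R_1,\dots,R_{r-1})$. Each node either is terminal and labelled $v$ or $w$, or has one or two distinct children. Each edge applies a rational matrix to $R$. A node with two children evaluates a rational linear form, and takes the first child if the value is positive and the second if it is negative. Multiplying $R$ by a positive number does not affect the run.

Every partial computable function is computed by a machine with finitely many counters, using increments, decrements and zero tests, with the input in one counter [16]. Take such a machine that answers $v$ on $S_1$ and $w$ on $S_0$. We convert it into a linear machine that starts with
$$R_2>0,\qquad 4^{-n}<R_1/R_2<4^{1-n},\qquad R_3=\dots=R_{r-1}=0. \tag{7}$$
While $R_2-R_1>0$, it replaces $(R_1,R_3)$ by $(4R_1,R_3+R_2)$. This leaves $R_3=nR_2$. It then runs the counter machine, storing a value $c$ as $cR_2$ and testing $R_i$ for zero by the sign of $2R_i-R_2$. No tested form vanishes.

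Prepend nodes $B^0\to B^1\to B^2\to B^3$ to the initial node $B^4$. By making copies of nodes, give every node a colour in $\mathbb Z_4$ such that each edge increases the colour by 1.

**The workers.** Each of $B^0,B^1,B^2$ receives one worker, and that of $B^0$ is called $\sigma$. Every other node receives an ordered block of workers $(k_0,\dots,k_r)$. These workers form $Q$.

For $\mathbf u\in\mathbb R^r$, write $R(\mathbf u)=(u_1-u_r,\dots,u_{r-1}-u_r)$. For an edge of the linear machine, let $\Lambda(\mathbf u)$ be its matrix applied to $R(\mathbf u)$. For $B^3\to B^4$, let
$$\Lambda(\mathbf u)=(u_2-2u_1,\ u_2-u_1,\ 0,\dots,0).$$
Set $\Lambda_r=0$, and define an $r\times r$ matrix $M$ for each of these edges by
$$(M\mathbf u)_i=\frac1{4r}\sum_ju_j+\xi\Lambda_i(\mathbf u).$$
On the first edge out of a branching node, let $\sum_j\beta_ju_j$ be $\xi$ times the node's form at $R(\mathbf u)$. On other edges, let $\beta=0$. Fix a rational $\xi\in(0,1)$ so small that all entries of every $M$ lie in $(0,1/(2r))$ and all $|\beta_j|\le1/2$.

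All rates equal $-4$, with these exceptions.

- Let $q=k_{j-1}$ with $1\le j\le r$. Later workers of the same block have rate 1. The worker $\tilde k_i$ of a child has rate $\beta_j-\sum_{a=1}^iM_{aj}$.
- Let $q$ be the last, or only, worker of a node. Workers of its children have rate 1, and workers of its grandchildren have rate $1/2$. If the node is terminal, its label has rate 1.

It remains to specify $H$ on pairs of principals. Require $\kappa\le1/(800r)$, and put
$$D=2\kappa-\omega(T_0+\varepsilon)\in(0,2\kappa).$$
Let $D_*$ and $\omega_*$ be the values at $s_*$. Every edge carries an offset vector $\mathbf m$. It is zero except in two cases:
$$B^2\to B^3:\ \mathbf m=(\kappa,\ 2\kappa+D_*,\ \kappa,\dots,\kappa),\qquad B^3\to B^4:\ \mathbf m=(\xi\varepsilon\omega_*,0,\dots,0).$$
If $q$ is the last worker of a node and $\tilde k_i$ belongs to a child, put
$$H(q\tilde k_i)=-2\kappa-(m_1+\dots+m_i).$$
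Put $H=-2\kappa$ on all other pairs of workers, and on $\{\sigma,v\}$ and $\{\sigma,w\}$. Put $H=-2$ on the remaining pairs of principals. For rational $\kappa$, this defines an admissible $H$ that does not depend on $s$.

The choices are made in this order: the program, which fixes $o$, $h$ and the rates; then $\kappa$; then $\varepsilon$ and $T_0$; and finally $b$ and $n_0$. Section 3.6 imposes one further upper bound on each of $\kappa$ and $\varepsilon$.

**Lemma 5.** *There are a rational $b>0$ and an integer $n_0$ with the following property. Let $n\ge n_0$, $n\in S_0\cup S_1$ and $s\in J_n$. Suppose that $\sigma$ takes over when all coordinates other than $\sigma,v,w$ are at most $-0.99$. Then the output that answers $n$ takes over within a time bounded in terms of $s$.*

**Proof:** By Lemmas 3 and 4, each round after the first is regular. Call $z_k+1$ the *height* of $k$. We maintain three conditions at the time the first worker of a node $B$ takes over.

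1. The gaps $g_i=z_{k_{i-1}}-z_{k_i}$ in its block lie in $(0,20\kappa]$.
2. All workers of its children have one common height in $[0.15,0.55]$.
3. All workers whose colour is that of $B$ plus 2 have height 0.

In the round of $\sigma$, we have $0.98\le\tau\le1.02$. The worker of $B^1$ arrives, that of $B^2$ rises to a height in $[0.48,0.54]$, and the workers with rate $-4$ reach height 0. Thus the conditions hold for $B^1$.

Assume that they hold for $B$, and put $\lambda=1/(1+\delta)$. If $B$ has a full block, its waiting workers have equal rates and equal values of $H$ in each round. They keep their gaps and arrive in order. In the round of $k_{j-1}$, the worker $k_j$ first drops by $D$ and then climbs $g_j+D$. This round therefore has length
$$u_j=\lambda(g_j+D)+\varepsilon\omega\in(0,24\kappa]. \tag{8}$$

A worker of a child moves by at most $28\kappa$ in each of these rounds. It moves by at most $(4r+3)\kappa$ in the opening of the last worker of $B$. Its height thus stays in $[0.1,0.6]$ until the last pair phase, so (6) applies to it. All other principals have negative rates and cannot arrive.

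If $B$ is terminal, its label is the only rising literal in the last pair phase, and it takes over. Otherwise, (6) shows that the gaps of each child have become
$$\tilde{\mathbf g}=M\mathbf u+\mathbf m, \tag{9}$$
where $M\mathbf u$ is absent if $B$ has a single worker. These gaps lie in $(0,16\kappa]$. If there are two children, their first workers differ in height by $\sum_j\beta_ju_j$. All workers of the children now rise at the same rate. Hence the first to arrive belongs to the child selected by the form at $R(\mathbf u)$.

This last pair phase has $0.39\le\tau\le0.91$. The grandchildren start at height 0, by Condition 3, and rise to a common height in $[0.19,0.47]$. Workers with rate $-4$ reach height 0. The three conditions therefore hold for the selected child.

Let $\tilde{\mathbf u}$ be the vector of lengths in that child. By (8) and (9), every edge of the linear machine gives
$$R(\tilde{\mathbf u})=\lambda\xi\,\Lambda(\mathbf u).$$
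Thus the registers are updated exactly, up to a positive factor.

It remains to read the input. At $B^3$, we have $g_1=\kappa$ and $g_2=2\kappa+D_*$. Up to a positive factor, the registers at $B^4$ are
$$R_1=u_2-2u_1+\varepsilon\omega_*=\lambda(D_*-D)-\varepsilon(\omega-\omega_*)=\lambda(\omega-\omega_*)\frac{5\gamma}{\zeta},$$
$$R_2=u_2-u_1=\lambda(\kappa+D_*),$$
and the others are zero. The function $\omega(s)$ has positive derivative, and $\gamma/\zeta$ is continuous. Hence
$$R_1/R_2=(c+o(1))(s-s_*)\qquad\text{as }s\downarrow s_*,$$
for some $c>0$. Choose a rational $b$ with $1.2<cb<1.6$. For all large $n$, every $s\in J_n$ then satisfies (7) and our standing restrictions on $s$. The machine halts after finitely many rounds, each of bounded duration. ∎

### 3.6 The infinite time horizon

For $a\in\{v,w\}$, let $O_a$ be the state with $Z_a=N$ and all other TAs at the bottom. Let $W_a$ be the set of states with $Z_a\ge N/2$ and all other coordinates at most $-N/2$. All estimates below are for sufficiently large $N$.

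We use the following standard consequence of the data-processing inequality for relative entropy:
$$\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)\le K\ \text{ and }\ \tilde{\mathbb P}(A)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P(A)\ge\tfrac14e^{-2K}. \tag{10}$$

**Lemma 6.** *There is a $c_1>0$, independent of $\varepsilon$ and $s$, such that from any state in $W_a$ the clause remains $\{a\}$ for $e^{c_1N}$ steps with probability at least $1-e^{-c_1N}$.*

**Proof:** Until the clause changes, the unsuppressed moves are independent and identically distributed. Each TA drifts away from its action boundary by at least $\kappa h/6$ per step. For a TA to cross that boundary, its moves must sum to at least $N/2$ against the drift, counted from time 0 or from its last visit to the end of its range. Hoeffding's inequality and a union bound over these windows give the claim. ∎

The next lemma rules out longer-lived traps, including corrupted computations that never halt.

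**Lemma 7.** *There is a $K_1$, independent of $\varepsilon$ and $s$, such that the expected time to reach $\{O_v,O_w\}$ from any state is at most $e^{K_1\varepsilon N}$.*

**Proof:** We give a route in three stages. Implied constants do not depend on $\varepsilon$ or $s$.

First, by (D1), after fluid time 40 all negated literals are at $-1$ and at most one coordinate is positive. By (D2), within two more time units some $j\in V$ has $z_j\ge0$ while all other coordinates are at most 0. The rescaled chain comes within $\varepsilon$ of such a point with probability $1-o(1)$. Then $O(\varepsilon N)$ forced moves give $Z_j\ge\varepsilon N$ and put all other TAs at or below $-\varepsilon N$.

Second, suppose that $j$ is a partner $q'$. While $z_{q'}>0$, the bounded quantity $z_q-(1+h)z_{q'}$ grows at rate at least $h/20$, by (D4) and Lemma 1(b). So $z_{q'}$ reaches 0 in bounded time.

Some principal is at 0 at that time. Otherwise, just before it, only partners would be included, and all partners would have the same velocity by (2). This velocity is zero at almost every time when another partner is at 0, and positive when none is. So $z_{q'}$ could not have decreased. Another $O(\varepsilon N)$ forced moves therefore produce the outcome of the first stage with $j$ a principal.

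Third, let $\tilde P$ be the distribution obtained by setting $A_{qv}=1$ for every worker $q$, and all other rates to $-4$. Under $\tilde P$, Lemmas 3 and 4 bring the chain within $\varepsilon N$ of $O_v$ or $O_w$ in $O(N/\varepsilon)$ steps, with probability $1-o(1)$. The sample probabilities under $P$ and $\tilde P$ are bounded below and differ by $O(\varepsilon)$. The relative entropy is thus $O(\varepsilon^2)$ per step and $O(\varepsilon N)$ in total. By (10), the same event has probability at least $e^{-O(\varepsilon N)}$ under $P$. A final $O(\varepsilon N)$ forced moves reach $O_v$ or $O_w$.

From any state, this route takes $O(N/\varepsilon)$ steps and has probability at least $e^{-O(\varepsilon N)}$. Repeating it proves the bound. ∎

We choose $\varepsilon$ so that $K_1\varepsilon<c_1$. Lemmas 6 and 7 then have two consequences. From $W_a$, the first state visited in $\{O_v,O_w\}$ is $O_a$ with probability $1-o(1)$. Also, from any initial state, the clause at time $\lfloor e^{c_1N}\rfloor$ is $\{v\}$ or $\{w\}$ with probability $1-o(1)$. Starting from the stationary law gives
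$$\pi_{N,s}(\{v\})+\pi_{N,s}(\{w\})\to1. \tag{11}$$

We next show that the chain leaves an output by way of $\sigma$, with the other TAs still near the bottom. Put $G=\lceil24/h\rceil$ and start from $O_a$. Let $\Theta$ be the first time that either

- $Z_\sigma\ge1$ and $Z_a\le G$, or
- some literal other than $a$ and $\sigma$ has $Z_\ell>-0.99N$.

The exit is *clean* if the second condition does not hold at time $\Theta$.

**Lemma 8.** *If $\kappa$ is small enough in terms of $o$ and $h$, the exit is clean with probability $1-o(1)$. Moreover,*
$$\mathbb E_{O_v}\Theta-\mathbb E_{O_w}\Theta\to0,\qquad \mathbb E_{O_a}\Theta\ge\tfrac12e^{c_1N}.$$

**Proof:** Let the *reduced chain* consist of the TAs of $a$ and $\sigma$, with all other literals permanently excluded. It agrees with these two coordinates of the full chain up to time $\Theta$. Let $\Theta^\circ\ge\Theta$ be the first time it meets the first condition. Its law is the same for $a=v$ and $a=w$, since $H(\sigma v)=H(\sigma w)$. In this proof, implied constants depend only on $o$ and $h$.

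We first bound $\Theta^\circ$. From any reduced state, (D1), (D2) and at most one forced move produce a singleton clause within $O(N)$ steps, with probability bounded below. If that clause is $\{\sigma\}$, the condition is met.

Otherwise, the state lies in the square where the clause is $\{a\}$. Use $O(\kappa N)$ forced moves to get at distance $\kappa N$ from the sides of this square. Both drifts in the square are $O(\kappa)$, and each single-coordinate move has probability at least $p_0$. By shifting probability $O(\kappa)$ between opposite moves, we can make the mean path a straight segment to $(Z_a,Z_\sigma)=(\kappa N,-\kappa N)$, traversed in $\lceil N/\kappa\rceil$ steps. The relative entropy is $O(\kappa^2)$ per step. By the law of large numbers and (10), the original reduced chain stays within $\kappa N/2$ of this path with probability at least $e^{-O(\kappa N)}$. Another $O(\kappa N)$ forced moves give the clause $\{\sigma\}$. Repeating this route yields
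$$\mathbb E(\Theta^\circ)^2\le e^{K_2\kappa N},\qquad K_2=K_2(o,h). \tag{12}$$

Next, define the convex nonincreasing function
$$\psi(x)=\begin{cases}G/2-x,&x\le0,\\ (G-x)^2/(2G),&0\le x\le G,\\ 0,&x\ge G.\end{cases}$$
For $\ell\notin\{a,\sigma\}$, put $U=Z_\ell+8\psi(Z_a)\ge Z_\ell$. Its increments have size at most 9. Linearizing $8\psi$ causes an error of at most $4/G\le h/6$ per step.

Before $\Theta$, whenever $U>-N+1+4G$, its expected increment is at most $-h/3$. There are three cases.

- Under the empty clause, $Z_\ell$ rises by at most 1 and $Z_a$ has drift at least $1/6$. The expected increment is at most $1-8/6+h/6$.
- Under $\{a\}$, we have $8\psi\le4G$, so $Z_\ell$ is not at the bottom. Its drift is at most $(f-2h)/3\le-h/2$, because $\ell$ is negated or $H(a\ell)\le-2$. The linear contribution of $\psi$ is nonpositive.
- Under $\{a,\sigma\}$, we have $Z_a>G$. Hence $\psi$ stays 0, $Z_\ell$ is not at the bottom, and (D1) applies.

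Initially $U=-N+1$. By Azuma's inequality and a union bound, an unclean exit within $t$ steps has probability at most $te^{-c_2N}$, where $c_2>0$ does not depend on $\kappa$.

Choose $\kappa$ with $K_2\kappa\le c_2/4$. Taking $t=e^{c_2N/2}$ and using (12) gives
$$\mathbb P(\text{unclean exit})\le te^{-c_2N}+\mathbb P(\Theta^\circ>t)\le2e^{-c_2N/2}.$$
On a clean exit, $\Theta=\Theta^\circ$. The Cauchy–Schwarz inequality and (12) therefore give $\mathbb E(\Theta^\circ-\Theta)\to0$, which proves the comparison of the two means. A clean exit requires a change of clause, so the lower bound follows from Lemma 6. ∎

**Proof of Theorem 1:** Fix $n\in S_0\cup S_1$ with $n\ge n_0$, and fix $s\in J_n$. Let $a^*$ be the output that answers $n$, and let $a^\dagger$ be the other output.

Consider a fluid path that starts from clean exits from $O_a$. Initially $z_\sigma\ge0\ge z_a$, and all other coordinates are at most $-0.99$. The coordinates of $\sigma$ and $a$ cannot both remain nonpositive on an initial interval. If they did, Lemma 2 would make the clause empty there, and $z_\sigma$ would rise by (D2). As in Lemma 4, one of them takes over at time 0.

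If $a$ takes over, the path returns to the limit point of $O_a/N$. If $\sigma$ takes over, Lemmas 5 and 3 lead it to the limit point of $O_{a^*}/N$. Both happen within a fixed time $t_*$, and the path then stays there.

The second alternative has probability at least some $p>0$. Indeed, at most $G$ forced moves give the clause $\{\sigma\}$. A bounded number of further forced moves takes both TAs far enough from their action boundaries that, by (D3), the clause persists until step $\lfloor N/2\rfloor$ with probability at least $1/2$. No other TA can arrive in that time. This event excludes a takeover by $a$ at time 0.

Now divide the chain into cycles. A cycle starts at $O_v$ or $O_w$, runs until $\Theta$, continues for $\lceil3Nt_*\rceil$ steps, and ends at the next visit to $\{O_v,O_w\}$. The preceding paragraphs and Lemmas 6–8 show two things:

- A cycle from $O_{a^*}$ ends at $O_{a^*}$ with probability $1-o(1)$.
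- A cycle from $O_{a^\dagger}$ ends at $O_{a^*}$ with probability at least $p-o(1)$.

Hence the long-run proportion $\rho_N$ of cycles that start at $O_{a^\dagger}$ tends to 0.

In a cycle from $O_{a^*}$, the clause is never $\{a^\dagger\}$ before $\Theta$. The ergodic theorem for the sequence of cycles therefore gives
$$\pi_{N,s}(\{a^\dagger\})\le\frac{\rho_N\,\mathbb E_{O_{a^\dagger}}\Theta+\lceil3Nt_*\rceil+e^{K_1\varepsilon N}}{\min_a\mathbb E_{O_a}\Theta}.$$
The right side tends to 0, by Lemma 8 and $K_1\varepsilon<c_1$. By (11), $\pi_{N,s}(\{a^*\})\to1$. Complementing the second input bit completes the proof. ∎

**Remark 1.** The example is a worst case. It uses many bits, and its granularities lie in a short interval just above $4/3$. Its two output clauses concern different bits and are equally accurate. We have not determined the fewest bits for which the result holds. Theorem 1 makes no claim for other granularities or for $n\notin S_0\cup S_1$.

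**Remark 2.** At each fixed depth and rational $s$, the stationary law is exactly computable. By Corollary 1, what cannot be computed is a depth large enough for this law to reveal the limiting operator.

## 4 Conclusions

We examined how far the noisy one-bit analysis of [3] can be extended for a one-clause TM, with training time and then depth tending to infinity. On a fixed number of bits, one data distribution makes the TM run a counter machine on an input encoded in the granularity. For this distribution, the granularities that lead to IDENTITY cannot be described by finitely many intervals or decided by an algorithm, and no computable depth is always sufficient. An algorithmic convergence criterion for noisy multi-bit data must therefore restrict the distribution or the granularity, or leave some cases unanswered. The smallest number of bits at which undecidability appears remains open.
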